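# The price of service-time variability under dependent mixed Poisson arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heemskerk, Kuhn and Mandjes observed that an infinite-server queue whose arrival rate is redrawn independently in every time slot can need fewer servers when the service times become more variable. They suggested that their results extend to Markov-dependent rates. We determine how badly the observation can fail when the rates form a general stationary sequence. The rates are of order $N$, the slots have length $N^{-\alpha}$ with $0<\alpha\le1$, and the exceedance probability is to be kept below $\exp(-rN^\alpha)$. The staffing level is the upper limit, as $N\to\infty$, of the required number of servers divided by $N$.

We first show that, for any two distributions of positive service times, the largest possible ratio of the staffing levels is the value of a deterministic extremal problem. Bounded, uniformly ergodic Markov rates come arbitrarily close to this value. One such chain inverts the ranking of deterministic, exponential and Pareto service times found for independent rates.

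We then solve the extremal problem asymptotically. For service times in $[1/R,1]$, the largest factor by which an increase in the convex order can raise the staffing level is
$$\sqrt{\log R}+O(\log\log R).$$
No universal constant therefore bounds this factor, although it stays below $2$ if one starts from deterministic service times.

## 1. Introduction

Arrival counts in service systems tend to fluctuate more than a Poisson process allows. A tractable way to produce such overdispersion is to cut time into slots and draw a new Poisson rate for each slot [9]. In the scaling studied by Heemskerk, Kuhn and Mandjes [8], the unit interval consists of $n=N^\alpha$ slots, and the rate in slot $i$ is $NX_i$. This stream feeds an initially empty infinite-server queue with service-time distribution $F$. We write $Q_N^F(a)$ for the probability that at least $Na$ customers are present at time $1$. Staffing amounts to finding the smallest $a$ for which this probability meets a target. We ask how the answer depends on $F$.

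1\. *Independent rates.* For i.i.d. $X_i$ with cumulant-generating function $\Lambda_X$, and $\alpha=1$, it is stated in [8, Section 5] that
$$\lim_{N\to\infty}\frac1N\log Q_N^F(a)=-\sup_{\vartheta\ge0}\Big(\vartheta a-\int_0^1\Lambda_X\big((e^\vartheta-1)\overline F(s)\big)\,ds\Big).\tag{1}$$
For $\alpha<1$ the speed is $N^\alpha$, and $\vartheta$ takes the place of $e^\vartheta-1$. In the experiments of [8], deterministic service times need more servers than exponential ones of the same mean, and these need more than Pareto ones.

On the logarithmic scale this is a general fact. If $G$ exceeds $F$ in the convex order, then $\int_0^u\overline G\le\int_0^u\overline F$ for all $u$. Since $\Lambda_X$ is convex and non-decreasing, the classical majorization inequality [13] shows that the integral in (1) is no larger for $G$ than for $F$.

2\. *Dependent rates.* The closing section of [8] proposes an extension to rates that form a Markov chain. One may expect little to change, because a rapidly mixing chain forgets its state within a bounded number of slots, whereas a service time spans a number of slots proportional to $n$. We show that this expectation is wrong, and we quantify by how much.

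Throughout we take $0<\alpha\le 1$ and the target $e^{-rn}$, for a fixed $r>0$. Let $a^F$ be the upper limit, as $N\to\infty$, of the required number of servers divided by $N$. Let $K(R)$ be the supremum of $a^G/a^F$ over all stationary rate sequences with $0<a^F<\infty$, and all $F,G$ on $[1/R,1]$ such that $G$ exceeds $F$ in the convex order. If variability never did harm, $K(R)$ would equal $1$. Our main result is that, for all $R\ge e$,
$$\sqrt{\log R}-2\log\log R-5\ \le\ K(R)\ \le\ \sqrt{\log R}+\tfrac12\log\log R+9.\tag{2}$$
The upper bound requires nothing of the rates beyond stationarity. The lower bound is obtained with bounded rates that form a uniformly ergodic Markov chain on a countable set. The chain depends on $r$ and $R$, but not on $N$.

That regular service times can increase the variance of the occupancy under bursty input goes back to Wolff [15]; see also Whitt [14]. Large deviations of infinite-server queues have been studied for renewal-type input [3, 7] and under Markov modulation [4]. The exact asymptotics of [8] were extended to further time scales in [10, 11], for rate processes with independent increments. A staffing rule for correlated rates is developed in [12]. We are not aware of earlier bounds on $a^G/a^F$ that hold for all stationary inputs.

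Long excursions of a Markov chain are known to be capable of spoiling its large deviations, even under Doeblin's condition. This was shown by Baxter, Jain and Varadhan [1] and by Bryc and Dembo [5], and our construction borrows their mechanism. We use it to make the excursions display a prescribed arrival profile, and we prove that no stationary input does worse.

The paper proceeds as follows. Section 2 identifies the worst-case ratio for a given pair $F,G$ with the value of an extremal problem over measures. Section 3 solves this problem for deterministic $F$, inverts the ranking found in [8], and shows that (1) has no analogue for general uniformly ergodic chains. Section 4 proves (2).

## 2. The worst-case ratio of staffing levels

Let $(X_i)_{i\in\mathbb Z}$ be a stationary sequence of non-negative random variables, which we call the *input*. We speak of a *Doeblin input* if $(X_i)$ is a Markov chain on a bounded countable subset of $(0,\infty)$, and some state is reached in one step from every state with probability bounded away from zero. Such a chain is uniformly ergodic. We fix $\alpha\in(0,1]$ and $r>0$, let $n$ run through the positive integers, and put $N=n^{1/\alpha}$.

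Service times are positive, i.i.d., and independent of the arrivals. Cutting them off at $1$ does not affect the occupancy at time $1$, so all service-time distributions are taken on $(0,1]$. With $S_F$ distributed according to $F$, we put
$$f(s):=\mathbb P(0\le s<S_F),\qquad \Phi_F(u):=\int_0^uf(s)\,ds=\mathbb E\min\{S_F,u\}.$$
Thus $f=\overline F$ on $[0,\infty)$ and $f=0$ on $(-\infty,0)$. The function $g$ is associated with $G$ in the same way.

We write $F\preceq G$ if $\Phi_G\le\Phi_F$. For equal means this is the convex order. The relation also holds if the distributions were convexly ordered before being cut off.

Measuring time backwards from $1$, we have
$$Q_N^F(a)=\mathbb P\big(\mathrm{Pois}(NL_n(F))\ge Na\big),\qquad L_n(F):=\int_0^1f(s)\,X_{n-\lfloor ns\rfloor}\,ds .$$
The staffing levels are
$$a_N^F:=\inf\{a>0:Q_N^F(a)\le e^{-rn}\},\qquad a^F:=\limsup_{n\to\infty}a_N^F.$$

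Put $I(a\,|\,x):=a\log(a/x)-a+x$. For $0<x<a$, the Chernoff bound and Cramér's theorem [6] give
$$\mathbb P(\mathrm{Pois}(Mx)\ge Ma)\le e^{-MI(a|x)},\qquad \lim_{M\to\infty}\frac1M\log\mathbb P(\mathrm{Pois}(Mx)\ge Ma)=-I(a\,|\,x).\tag{3}$$

A *pattern* is a finite non-zero measure $\mu$ on $[0,1)$. We define
$$\|\mu\|_F:=\sup_{c\ge1,\ t\in\mathbb R}\frac1c\int f\Big(\frac{s-t}{c}\Big)\mu(ds)=\sup_{c\ge1,\ t\in\mathbb R}\frac1c\,\mathbb E\,\mu\big([t,t+cS_F)\big),\tag{4}$$
and
$$\kappa(F,G):=\sup_\mu\frac{\int g\,d\mu}{\|\mu\|_F}.$$
The two parameters in (4) have a simple meaning. If the rates can display the profile $\mu$ with probability $e^{-rn}$, then by stationarity they can display it at any position $t$. They can also do so in a system with $cn$ slots, where the target is stricter and the profile appears compressed by a factor $c$.

Choose $u>0$ with $f(u)\ge\frac12$. Every interval $[t,t+u)$ then has mass at most $2\|\mu\|_F$, so $\mu([0,1))\le C_F\|\mu\|_F$ with $C_F:=2\lceil1/u\rceil$. Hence $\kappa(F,G)$ is finite, and the supremum in (4) may be restricted to $c\le2C_F$. The unit mass $\delta_0$ at the origin shows that $\kappa(F,G)\ge1$.

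We now prove that $\kappa(F,G)$ is the worst-case value of $a^G/a^F$.

### 2.1. Upper bound

The first step is a pathwise comparison. Fix $\eta>0$, put $\xi(u):=X_{n-\lfloor u\rfloor}$, and let $\mu_n$ be the random measure on $[0,1)$ with density $\xi(ns)$. Then
$$L_n(G)=\int g\,d\mu_n\le\kappa(F,G)\,\|\mu_n\|_F.$$
For integers $m\ge1$ and $\tau$ define
$$L_{m,\tau}:=\frac1m\int_{\mathbb R}f\Big(\frac{u-\tau}{m}\Big)\xi(u)\,du.$$
By stationarity, $L_{m,\tau}$ is distributed as $L_m(F)$.

Only $c\in[1,2C_F]$ and $t\in(-c,1)$ matter in (4). For such a pair take $m=\lceil(1+\eta)cn\rceil$ and $\tau=\lfloor nt\rfloor$. If $u\ge nt$ and $v:=(u-nt)/(cn)$, then
$$0\le\frac{u-\tau}{m}\le\frac{v+1/n}{1+\eta}\le\max\Big\{v,\frac1{\eta n}\Big\}.$$
Let $n\ge1/\eta$ be so large that $f(1/(\eta n))\ge1/(1+\eta)$. Then $f(v)\le(1+\eta)f((u-\tau)/m)$ and $m\le(1+\eta)^2cn$. Consequently
$$\frac1c\int f\Big(\frac{s-t}c\Big)\mu_n(ds)\le\frac1{cn}\int_{nt}^\infty f\Big(\frac{u-nt}{cn}\Big)\xi(u)\,du\le(1+\eta)^3L_{m,\tau}.$$
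With $\kappa':=(1+\eta)^3\kappa(F,G)\ge1$, we obtain
$$L_n(G)\le\kappa'\max_{m,\tau}L_{m,\tau}.\tag{5}$$
The maximum is over a deterministic set of $O(n^2)$ pairs, all of which satisfy $(1+\eta)n\le m=O(n)$.

The second step accounts for the Poisson fluctuations. Suppose that $a^F<a<a'<\infty$. For all large $m$ and all $x>0$, with $M:=m^{1/\alpha}$,
$$\mathbb P(L_m(F)\ge x)\ \mathbb P(\mathrm{Pois}(Mx)\ge Ma)\le Q_M^F(a)\le e^{-rm}.\tag{6}$$
For $x=a$ the second factor tends to $\frac12$. A union bound in (5) therefore gives
$$\mathbb P(L_n(G)\ge\kappa'a)=O\big(n^2e^{-(1+\eta)rn}\big)=o(e^{-rn}).\tag{7}$$

If $\alpha<1$, then $N/n\to\infty$, and (3) and (7) yield
$$Q_N^G(\kappa'a')\le\mathbb P(L_n(G)\ge\kappa'a)+e^{-NI(a'|a)}=o(e^{-rn}).$$

If $\alpha=1$, then (3), (5) and (6) show that, for each fixed $x\in(0,a)$,
$$\mathbb P(L_n(G)\ge\kappa'x)\le\exp\big(-n\,(r-I(a\,|\,x))^++o(n)\big).\tag{8}$$
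Choose $0=x_0<x_1<\dots<x_k=a$ such that $I(a'\,|\,x_1)>r$ and $I(a'\,|\,x_{i+1})>I(a\,|\,x_i)$ for $1\le i<k$. The first condition can be met because $I(a'\,|\,x)\to\infty$ as $x\downarrow0$. The second holds for a fine enough grid, because on $[x_1,a]$ the function $I(a'\,|\,\cdot)$ is uniformly continuous and exceeds $I(a\,|\,\cdot)$ by a positive margin. Using (3) and $\kappa'\ge1$,
$$Q_N^G(\kappa'a')\le\mathbb P(L_n(G)\ge\kappa'a)+\sum_{i=0}^{k-1}\mathbb P(L_n(G)\ge\kappa'x_i)\,e^{-nI(a'|x_{i+1})}.$$
By (7), (8) and the choice of the grid, every term is $o(e^{-rn})$.

In both cases $a^G\le\kappa'a'$. Letting $a'\downarrow a^F$ and $\eta\downarrow0$ proves the following.

**Proposition 2.1.** *For every stationary input and all $F,G$ on $(0,1]$, we have $a^G\le\kappa(F,G)\,a^F$.*

### 2.2. Lower bound

Fix a pattern $\mu$, a finite collection $\mathcal F$ of service-time distributions, and $\delta>0$. We construct a Doeblin input under which the staffing level of each $F\in\mathcal F$ lies between $\int f\,d\mu-\delta$ and $\|\mu\|_F+\delta$, up to a common factor.

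We may assume that $\mu$ has a density $\rho$ bounded by a constant $H$. Indeed, convolve $\mu$ with the uniform distribution on $[0,\varepsilon]$ and restrict the result to $[0,1)$. This does not increase $\|\mu\|_F$. By the right-continuity of $f$, it changes $\int f\,d\mu$ arbitrarily little for small $\varepsilon$.

*The chain.* Take an integer $D\ge2$ such that $\eta:=1/D$ satisfies $5\eta H\le\delta/2$. Put
$$b_j:=\lceil(1+\eta)^j\rceil,\qquad\Gamma:=(D+1)^2,\qquad q:=e^{-r/\Gamma}.$$
Let $(Z_i)_{i\in\mathbb Z}$ be the stationary chain on $\{0,1,2,\dots\}$ that moves from $z$ to $z+1$ with probability $q$, and to $0$ otherwise. Its marginal distribution is $\mathbb P(Z_i=z)=(1-q)q^z$.

Divide the state space into consecutive stretches, numbered $j=1,2,\dots$. Stretch $j$ consists of $Db_j$ *quiet* states followed by $b_j$ *active* states. Its last state is $z_j=(D+1)(b_1+\dots+b_j)-1$, so that $z_j/b_j\to\Gamma$. Let $h=0$ on the quiet states, and on the active states let
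$$h(z_j-i):=b_j\int_{i/b_j}^{(i+1)/b_j}\rho(u)\,du,\qquad i=0,\dots,b_j-1.$$

Choose numbers $\varepsilon(z)\in(0,\eta H)$ such that $z\mapsto h(z)+\varepsilon(z)$ is injective. For a constant $\lambda>0$ to be fixed below, set
$$X_i:=\lambda\big(h(Z_i)+\varepsilon(Z_i)\big).$$
By injectivity, $(X_i)$ is a Doeblin input. Moreover,
$$Y_n\le L_n(F)/\lambda\le Y_n+\eta H,\qquad\text{where}\quad Y_n:=\int_0^1f(s)\,h(Z_{n-\lfloor ns\rfloor})\,ds.$$

Call a maximal run of slots spent in active states a *passage*. A complete passage through stretch $j$ occupies an interval $[s_0,s_0+b_j/n)$ of values of $s$, which may extend beyond $[0,1)$. Put $c=n/b_j$ and $t=-cs_0$. On each slot of the passage, $h$ equals the average of $\rho(c(s-s_0))$. The integrals of these two functions over $[0,S_F)$ thus differ by at most $H/n$. Hence the passage contributes to $Y_n$ an amount within $H/n$ of
$$\frac1c\int f\Big(\frac{u-t}{c}\Big)\mu(du).\tag{9}$$
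A passage interrupted by a jump to $0$ contributes no more than it would have if completed.

*Large loads are sufficiently likely.* Let $j$ be the largest index with $b_j\le(1-\eta)n$. Since $b_{j+1}/b_j\to1+\eta$, we have $b_j\ge(1-2\eta)n$ for large $n$. The event $\{Z_n=z_j\}$ has probability at least $\exp(-(1-\eta)rn-o(n))$. On this event there is a complete passage with $t=0$ and $c\ge 1$, for which (9) is at least $(1-2\eta)\int f\,d\mu$. As $\int f\,d\mu\le H$, the event implies for large $n$ that
$$L_n(F)/\lambda\ge\int f\,d\mu-3\eta H\ge\int f\,d\mu-\delta/2.\tag{10}$$

*Larger loads are too unlikely.* Outside an event of probability at most $e^{-(1+\eta)rn}$, we have $Z_1\le(1+\eta)\Gamma n$. The states visited in slots $1,\dots,n$ are then at most $((1+\eta)\Gamma+1)n$. The active states of stretch $j$ exceed $z_j-b_j=(\Gamma-1+o(1))b_j$, and $D\ge2$ gives
$$\frac{(1+\eta)\Gamma+1}{\Gamma-1}<1+2\eta.$$
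For large $n$, every passage that meets these slots therefore has $b_j\le(1+2\eta)n$.

Consider the earliest such passage. If $c\ge1$, then (9) is at most $\|\mu\|_F$. If $c<1$, then $f((u-t)/c)\le f(u-t)$, so (9) is at most $(1+2\eta)\|\mu\|_F$.

Each later passage is immediately preceded by a quiet run at least $D$ times as long. These quiet runs are disjoint and lie within slots $1,\dots,n$. The later passages thus occupy at most $\eta n$ slots, and contribute at most $\eta H$ to $Y_n$. As $\|\mu\|_F\le H$, we find for large $n$ that
$$L_n(F)/\lambda\le\|\mu\|_F+5\eta H\le\|\mu\|_F+\delta/2.\tag{11}$$

*The Poisson fluctuations.* Given (10), the occupancy is at least $N\lambda(\int f\,d\mu-\delta)$ with probability tending to $1$. Given (11), the probability that it reaches $N\lambda(\|\mu\|_F+\delta)$ is at most
$$\exp\big(-N\lambda\,I(\|\mu\|_F+\delta\,\big|\,\|\mu\|_F+\delta/2)\big).$$
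Since $N\ge n$, we can fix $\lambda$ so that this is at most $e^{-2rn}$ for all $F\in\mathcal F$. This completes the construction.

**Proposition 2.2.** *Let $\mu$ be a pattern, $\mathcal F$ a finite collection of distributions on $(0,1]$, and $\delta>0$. There are a Doeblin input and a constant $\lambda>0$ such that, for every $F\in\mathcal F$,*
$$\limsup_{n\to\infty}\frac1n\log Q_N^F\big(\lambda(\|\mu\|_F+\delta)\big)<-r<\liminf_{n\to\infty}\frac1n\log Q_N^F\Big(\lambda\Big(\int f\,d\mu-\delta\Big)\Big).$$
*In particular, $\int f\,d\mu-\delta\le a_N^F/\lambda\le\|\mu\|_F+\delta$ for all large $n$.*

Apply this with $\mathcal F=\{F,G\}$, a pattern that nearly attains $\kappa(F,G)$, and a small $\delta$. The resulting input has $a^G>0$, and hence $a^F>0$ by Proposition 2.1. The two propositions together identify the worst case.

**Proposition 2.3.** *Let $F,G$ be distributions on $(0,1]$. The supremum of $a^G/a^F$ over all stationary inputs with $0<a^F<\infty$ equals $\kappa(F,G)$. For every $\kappa_0<\kappa(F,G)$ there is a Doeblin input with $0<a^F<\infty$ such that $a_N^G>\kappa_0\,a_N^F$ for all large $n$.*

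*Remark 1.* The worst-case ratio depends neither on $\alpha\in(0,1]$ nor on $r$. It is not reduced by requiring the rates to be bounded, Markovian and uniformly ergodic. ◇

## 3. The worst-case ratio: special cases

### 3.1. Deterministic service times

Let $F$ be the point mass at $d\in(0,1]$. For $s>0$, the choice $t=0$ and $c=\max\{1,s/d\}$ in (4) gives $\mu([0,s))\le\max\{1,s/d\}\,\|\mu\|_F$. Therefore
$$\int g\,d\mu=\mathbb E\,\mu([0,S_G))\le\|\mu\|_F\ \mathbb E\max\{1,S_G/d\}.$$

For the converse, let $\mu$ consist of an atom of mass $d$ at the origin and Lebesgue measure on $[d,1)$. In forward time this is a period of steady demand, then a lull of length $d$, and then a burst. We have $\mu([0,s))=\max\{d,s\}$ for $s\in(0,1]$, and no interval of length $x$ has mass above $\max\{d,x\}$. Since $\max\{d,cS_G\}/c\le\max\{d,S_G\}$ for $c\ge1$, it follows that
$$\int g\,d\mu=\|\mu\|_G=\mathbb E\max\{d,S_G\}\qquad\text{for every }G.$$
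In particular $\|\mu\|_F=d$, so this one pattern is extremal for all $G$ at once. With Proposition 2.2 we obtain the following.

**Proposition 3.1.** *If $F$ is the point mass at $d\in(0,1]$, then for every $G$ on $(0,1]$,*
$$\kappa(F,G)=\mathbb E\max\{1,S_G/d\}.$$
*Given finitely many distributions $G$ and a prescribed accuracy, there is a single Doeblin input under which each ratio $a_N^G/a_N^F$ is within that accuracy of $\kappa(F,G)$ for all large $n$.*

*Remark 2.* If $\mathbb ES_G\le d$, then $\kappa(F,G)=1+\mathbb E(S_G/d-1)^+<2$. The value $2$ is approached when $d$ is small and $S_G$ has mean $d$ and takes the values $d^2$ and $1$. This is the familiar factor $2$ between a quasiconcave function and its least concave majorant [2]. ◇

### 3.2. Reversal for an arbitrary pair

Now let $F\preceq G$ be distinct distributions on $(0,1]$ with a common mean $d$. For $u\in(0,1)$, let $\mu$ consist of an atom of mass $\Phi_F(u)$ at the origin and Lebesgue measure on $[u,1)$. Then $\int g\,d\mu=d+\Phi_F(u)-\Phi_G(u)$.

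We claim that $\|\mu\|_F\le d$. If $t>0$ in (4), only the Lebesgue part contributes, and it gives at most $d$. If $t\le0$, the Lebesgue part gives at most $d-\Phi_F(u/c)$. The atom then gives at most $\Phi_F(u)/c$, which is at most $\Phi_F(u/c)$ by concavity. This proves the claim, and with it the next result.

**Proposition 3.2.** *If $F\preceq G$ are distinct distributions on $(0,1]$ with common mean $d$, then*
$$\kappa(F,G)\ge1+\frac1d\max_u\big(\Phi_F(u)-\Phi_G(u)\big)>1.$$
*Hence, under a suitable Doeblin input, $G$ requires more servers than $F$ by a margin of order $N$.*

*Remark 3.* For such a pair, Proposition 2.2 provides a Doeblin input and a level $a$ at which $Q_N^G(a)$ decays at a strictly smaller exponential rate than $Q_N^F(a)$. By the majorization argument of the introduction, formula (1) and its counterpart for $\alpha<1$ then fail for this input, whichever convex non-decreasing function is substituted for $\Lambda_X$. ◇

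*Remark 4.* The reversal does not require large relative fluctuations of the rates. Adding a constant $\beta$ to $h$ in Section 2.2 adds $\lambda\beta d$ to both $L_n(F)$ and $L_n(G)$. The rest of the argument is unchanged once $\lambda$ is enlarged. For large $\beta$, the ratio between any two possible rates is arbitrarily close to $1$. ◇

### 3.3. Example

Take the three distributions of [8, Section 5.2], with mean $d=0.05$ before the cut-off at $1$. The middle column below is taken from [8, Table 1], which concerns i.i.d. Poisson rates with $N=100$ and target $10^{-3}$. The last column follows from Proposition 3.1.

| Service times | Servers, i.i.d. rates | Worst-case ratio to deterministic service |
|---|---|---|
| deterministic | 28 | $1$ |
| exponential | 26 | $1+e^{-1}-e^{-1/d}\approx1.368$ |
| Pareto, with tail $(1+s/d)^{-2}$ | 24 | $\frac32-\frac d{1+d}\approx1.452$ |

A single Doeblin input realizes the last column to any prescribed accuracy, and so inverts the ranking. No stationary input gives a larger value of $a^G/a^F$ in either of the last two rows.

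## 4. Asymptotics of $K(R)$

By Proposition 2.3, $K(R)$ is the supremum of $\kappa(F,G)$ over all $F\preceq G$ on $[1/R,1]$ with equal means. The remaining problem is therefore deterministic. Throughout this section $\ell:=\log R\ge1$.

### 4.1. Upper bound

Here we only assume that $F$ is supported on $[1/R,1]$ and that $F\preceq G$. Let $\mu$ be a pattern with $\|\mu\|_F=1$. We have to bound $\int g\,d\mu=\mathbb EA(S_G)$, where $A(s):=\mu([0,s))$.

*Reduction to a partition.* Fix an integer $k\ge1$, and let $\hat A$ be the least concave function on $[0,1]$ that majorizes $A$ at the multiples of $1/k$. It is piecewise linear and non-decreasing, and it agrees with $A$ at its breakpoints $0=s_0<s_1<\dots<s_p=1$. In particular, it is a non-negative combination of functions $\min\{\,\cdot\,,u\}$. With the *blocks* $B_j:=[s_{j-1},s_j)$, the relation $F\preceq G$ thus gives
$$\mathbb EA\big(\lfloor kS_G\rfloor/k\big)\le\mathbb E\hat A(S_G)\le\mathbb E\hat A(S_F)=\sum_j\frac{\mu(B_j)}{|B_j|}\int_{B_j}f(s)\,ds=:T.$$
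Since $A$ is left-continuous, the left-hand side tends to $\mathbb EA(S_G)$ as $k\to\infty$. It suffices to bound $T$ uniformly over all partitions.

*Two constraints.* First take $c=1$ in (4), and integrate over $t\in[\inf J-y,\sup J]$ for an interval $J$ and $y>0$. This gives
$$\mu(J)\,\Phi_F(y)\le|J|+y.\tag{12}$$
Next take $t=0$, and integrate against $dc/c$ over $[1,C]$. This gives
$$\int\psi_C\,d\mu\le\log C,\qquad\text{where}\quad\psi_C(s):=\int_1^Cf\Big(\frac sc\Big)\frac{dc}{c^2}=\frac1s\int_{s/C}^sf(x)\,dx.\tag{13}$$
The first expression shows that $\psi_C$ is non-increasing on $[0,1]$. The second is valid for $s>0$.

The blocks contained in $[0,1/R)$ contribute at most $\mu([0,1/R))\le\int f\,d\mu\le1$ to $T$. At most one block has $1/R$ in its interior. It contributes at most $\mu(B_j)\Phi_F(|B_j|)/|B_j|\le2$, by (12).

From now on we consider only the remaining blocks. Their logarithmic lengths $z_j:=\log(s_j/s_{j-1})$ add up to at most $\ell$. Put $Y:=\lceil2\sqrt\ell\,\rceil\ge2$ and $\eta:=1/Y$, and split each integral $\int_{B_j}f$ at the point $\eta s_j$.

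*The parts above $\eta s_j$.* Since $f$ is non-increasing, its average over $B_j\cap[\eta s_j,s_j)$ is at most its average over $[\eta s_j,s_j)$. The latter equals $\psi_Y(s_j)/(1-\eta)$. By the monotonicity of $\psi_Y$ and (13), these parts contribute to $T$ at most
$$\frac1{1-\eta}\sum_j\mu(B_j)\,\psi_Y(s_j)\le\frac{\log Y}{1-\eta}.\tag{14}$$

*The parts below $\eta s_j$.* These occur only for blocks with $s_{j-1}<\eta s_j$, which we call *long*. For a long block put $M_j:=\int_{s_{j-1}}^{\eta s_j}f(s)\,ds$. Define a measure on $(0,1)$ by
$$\mu_j(\,\cdot\,):=\frac{M_j}{s_j}\,\mu\big(\{s\in B_j:s/s_j\in\cdot\,\}\big),$$
and let $\gamma_j$ be its total mass. As $|B_j|\ge(1-\eta)s_j$, the part below $\eta s_j$ contributes at most $\gamma_j/(1-\eta)$ to $T$.

We translate the two constraints into properties of $\mu_j$. Since $M_j\le\Phi_F(\eta s_j)$, inequality (12) with $y=\eta s_j$ gives
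$$\mu_j([v,1))\le1-v+\eta,\qquad 0<v<1.\tag{15}$$
If $\log C\ge z_j$, then $\psi_C(s)\ge M_j/s$ on $[\eta s_j,s_j)$. By monotonicity, $\psi_C(s)\ge M_j/\max\{s,\eta s_j\}$ on all of $B_j$, so that
$$\int_{B_j}\psi_C\,d\mu\ge\int\frac{\mu_j(dv)}{\max\{v,\eta\}}=:p_j.$$

Renumber the long blocks so that $z_1\ge z_2\ge\cdots$, and put $z_j=p_j=\gamma_j=0$ beyond the last one. Then (13), with $\log C=z_i$, gives $\sum_{j\ge i}p_j\le z_i$. Averaging over $i=1,\dots,Y$, we obtain
$$\sum_jw_jp_j\le\frac\ell Y,\qquad\text{where}\quad w_j:=\min\{j/Y,1\}\in[\eta,1].\tag{16}$$

On the other hand, for $w\in[\eta,1]$, inequality (15) yields
$$\gamma_j-wp_j\le\int\Big(1-\frac wv\Big)^+\mu_j(dv)=\int_w^1\frac w{v^2}\,\mu_j([v,1))\,dv\le\chi(w)+\eta(1-w),$$
where $\chi(w):=1-w+w\log w$. The right-hand side vanishes at $w=1$. The function $\chi$ is decreasing on $(0,1]$, with $\int_0^1\chi(w)\,dw=\frac14$. Take $w=w_j$, sum over $j$, and use (16):
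$$\sum_j\gamma_j\le\frac\ell Y+\sum_{j=1}^Y\big(\chi(j/Y)+\eta\big)\le\frac\ell Y+\frac Y4+1\le\sqrt\ell+\frac54.\tag{17}$$

Finally we add up the contributions. Using (14) and (17), together with $\log Y\le Y-1$, $\sqrt\ell\le Y-1$ and $Y\le3\sqrt\ell$, we find
$$T\le3+\frac Y{Y-1}\Big(\sqrt\ell+\log Y+\frac54\Big)\le\sqrt\ell+\log Y+\frac{15}2\le\sqrt\ell+\frac12\log\ell+9.$$

### 4.2. Lower bound

The example uses many widely separated scales, each of which adds a constant to $\int g\,d\mu$. They are arranged so that no single shift and dilation in (4) collects much more than $1$ from all of them together.

Fix an integer $k\ge2$. Put $c_0:=1$, and for $j=1,\dots,k-1$ let
$$c_j:=\frac k{k-j}\,c_{j-1},\qquad d_j:=k^4u_{j-1},\qquad u_j:=c_jd_j,$$
where $u_0>0$ is chosen such that $u_{k-1}=1$. All the $d_j$ and $u_j$ lie in $[u_0,1]$. By the concavity of $x\log(1/x)$,
$$\sum_{j=1}^{k-1}\log c_j=\sum_{i=1}^{k-1}i\log\frac ki\le k^2\int_0^1x\log\frac1x\,dx=\frac{k^2}4.$$
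Hence
$$\log\frac1{u_0}\le\frac{k^2}4+4k\log k\le\Big(\frac k2+4\log k\Big)^2.\tag{18}$$

Let $S_F$ take the value $d_j$ with probability $\pi_j:=\theta k^{2j}/d_j$, where $\theta$ is a normalizing constant. Given $S_F=d_j$, let $S_G=u_j$ with probability $(d_j-u_0)/(u_j-u_0)$, and let $S_G=u_0$ otherwise. Then $\mathbb E[S_G\,|\,S_F]=S_F$, so $G$ exceeds $F$ in the convex order.

The pattern is $\mu:=\sum_j\sigma_j$, where $\sigma_j$ has the constant density $1/(\pi_jd_j)$ on $[c_{j-1}d_j,\,c_jd_j)$. Its mass is $(c_j-c_{j-1})/\pi_j$.

*The load under $G$.* Since $u_0\le k^{-4}d_j$, we have $\mathbb P(S_G=u_j)\ge(1-k^{-4})\pi_j/c_j$. All the mass of $\sigma_j$ lies in $[0,u_j)$, and $1-c_{j-1}/c_j=j/k$. Therefore
$$\int g\,d\mu\ge(1-k^{-4})\sum_{j=1}^{k-1}\frac jk=(1-k^{-4})\,\frac{k-1}2.\tag{19}$$

*The norm under $F$.* Fix $c\ge1$ and $t\in\mathbb R$. The expression in (4) equals $\sum_{i,j}T_{ij}$, where
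$$T_{ij}:=\frac{\pi_i}c\,\sigma_j\big([t,t+cd_i)\big).$$
For $i<j$, the density of $\sigma_j$ gives $T_{ij}\le\pi_id_i/(\pi_jd_j)=k^{-2(j-i)}$. For $i>j$, the mass of $\sigma_j$ and the inequality $d_i\ge k^{4(i-j)}u_j$ give
$$T_{ij}\le\frac{\pi_iu_j}{\pi_jd_j}=k^{2(i-j)}\,\frac{u_j}{d_i}\le k^{-2(i-j)}.$$
The off-diagonal terms thus add up to at most $2(k-1)/(k^2-1)=2/(k+1)$.

The diagonal terms are
$$T_{jj}=\frac1c\,\Big|\Big[\frac t{d_j},\frac t{d_j}+c\Big)\cap[c_{j-1},c_j)\Big|.$$
They vanish when $t\ge u_j$. Let $j$ be the first index with $t<u_j$, if there is one. For $i>j$ we have $t/d_i<1$, and the intervals $[c_{i-1},c_i)$ are disjoint subsets of $[c_j,\infty)$. Consequently
$$\sum_iT_{ii}\le\frac{\min\{c,\,c_j-c_{j-1}\}+(c+1-c_j)^+}{c}\le1.$$
The last step is immediate if $c+1\le c_j$, and follows from $c_{j-1}\ge1$ otherwise.

We conclude that $\|\mu\|_F\le(k+3)/(k+1)$. With (19),
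$$\kappa(F,G)\ge\frac{(1-k^{-4})(k^2-1)}{2(k+3)}\ge\frac{k^2-9}{2(k+3)}=\frac{k-3}2.$$

Now take $k:=\lfloor2\sqrt\ell-8\log(2\sqrt\ell)\rfloor$. If $k\ge2$, then (18) shows that $u_0\ge1/R$, so that
$$K(R)\ge\frac{k-3}2\ge\sqrt\ell-2\log\ell-5.$$
If $k<2$, the right-hand side is negative and the bound is trivial. Together with Section 4.1 and Proposition 2.3, this proves our main result.

**Proposition 4.1.** *Let $0<\alpha\le1$, $r>0$ and $R\ge e$.*

*(i) If $F$ is supported on $[1/R,1]$ and $F\preceq G$, then for every stationary input,*
$$a^G\le\Big(\sqrt{\log R}+\tfrac12\log\log R+9\Big)\,a^F.$$

*(ii) There are distributions $F,G$ on $[1/R,1]$, with $G$ exceeding $F$ in the convex order, and a Doeblin input with $0<a^F<\infty$, such that for all large $n$,*
$$a_N^G\ge\Big(\sqrt{\log R}-2\log\log R-5\Big)\,a_N^F.$$

*In particular, $K(R)\sim\sqrt{\log R}$ as $R\to\infty$.*

## 5. Conclusion

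The staffing benefit of variable service times found in [8] does not extend to uniformly ergodic Markov rates, and neither do the logarithmic asymptotics behind it. For $\alpha\le1$ and exponentially small targets, every strict comparison in the convex order on $(0,1]$ is reversed by some such chain. Stationarity alone nevertheless limits the damage. The limiting staffing level rises by a factor less than $2$ from a deterministic baseline, and by a factor at most $\sqrt{\log R}+O(\log\log R)$ from a baseline on $[1/R,1]$. The constant $2$ and the leading term $\sqrt{\log R}$ cannot be improved.

Our chains have infinitely many states and are tuned to the decay rate $r$. We do not claim that a reversal occurs in standard parametric models, such as finite-state modulation or shot noise. The upper bounds concern the limiting levels $a^F$, and the worst case at a fixed $N$ is a separate question. The fast regime $\alpha>1$ and the precise second-order term in (2) also remain open.
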